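# One-Step Look-Ahead Dose Finding Can Be Asymptotically Slower Than Equal Randomization by a Factor Linear in the Number of Doses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delshad and Khademi (2022) allocate patients by a one-step look-ahead policy, DOL, that reduces the posterior variance of the effective dose $\mathrm{ED}_L$. Their optimality result concerns two doses and homogeneous patients. We study how much of it survives with $Z$ doses, for homogeneous patients, independent normal priors, and any $L<1$. Performance is the almost sure exponential rate at which the posterior variance decays. For every $Z\ge4$, we construct unequal sampling variances and an open set of increasing dose-response curves on which DOL attains at most a fraction $(1+\varepsilon)/(Z-2)$ of the optimal rate. On these curves, equal randomization is faster than DOL by a factor of at least $(Z-2)^2/((1+\varepsilon)Z)$, about 6.4 for ten doses. Conversely, DOL attains at least $1/(Z-1)$ of the optimal rate on an explicit class of curves. For $Z\ge5$, its worst case on that class lies between $1/(Z-1)$ and $1/(Z-3)$. A second guarantee, whose constant depends on a variance ratio, covers every positive nondecreasing curve in which no mean is exactly $L$ times another.

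**Keywords:** adaptive dose-finding • one-step look-ahead policy • posterior convergence rate • equal randomization

## 1. Introduction

### 1.1. Research Motivation

A phase II trial often seeks $\mathrm{ED}_L$, the smallest dose whose mean response is at least a fraction $L$ of the largest mean response. A natural rule gives each patient the dose that most reduces the expected posterior variance of $\mathrm{ED}_L$. Delshad and Khademi (2022) develop this rule for trials with patient covariates and call it the Dose-finding One-step Look-ahead (DOL) policy.

Their optimality result covers two doses and homogeneous patients. In that case, for $L=1$, they also find that DOL has the same limiting allocation as optimal computing budget allocation (OCBA). Their experiments mostly use ten doses and $L=0.95$, and there DOL compares well with uniform allocation (UA). One might therefore hope that DOL is rate optimal for any number of doses, or within a constant factor of optimal, or at least never worse than UA. We show that all three statements are false.

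### 1.2. Main Results

We consider homogeneous patients, independent normal priors, known sampling variances, and $0<L<1$. The true curve is *regular*: its means are positive, and none is exactly $L$ times another. The *rate* of a policy is the exponent at which the posterior variance of $\mathrm{ED}_L$ decays along a sample path.

1. DOL has a positive rate on every regular curve (Proposition 2).
2. For $Z\ge4$ and suitable unequal variances, there is an open set of increasing curves on which this rate is at most $(1+\varepsilon)/(Z-2)$ times the optimal rate. It is also at most $(1+\varepsilon)Z/(Z-2)^2$ times the rate of UA (Theorem 1).
3. DOL attains at least $1/(Z-1)$ of the optimal rate if the target is the highest dose, or if every lower dose has more than $L$ times the target's mean. It attains at least $1/(5(Z-1))$ if some higher dose is at least as effective as the target and no noisier (Theorem 2). For $Z\ge5$, neither fraction can be raised above $1/(Z-3)$ (Corollary 1).

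UA always attains at least $1/Z$ of the optimal rate. Thus the best possible general guarantee for DOL is essentially no better than that for a design that ignores all responses.

### 1.3. Source of the Loss

The construction combines two features of the problem.

First, when $L<1$, several doses can lie on a plateau without any need to rank them. A low dose can then be excluded by comparing it with either a quiet plateau dose or a noisy one. These comparisons are substitutes, so a policy can persist with the expensive one.

Second, the variance criterion adds the effects of an observation on different errors before squaring. Suppose $m$ low doses contribute equally to the posterior expected error, and an observation of the noisy dose has a small effect $\ell$ on each. The observation supplies total information of order $m\ell^2$, but DOL credits it with $m^2\ell^2$.

The main technical step shows that this overvaluation persists. Sampling the low doses repeatedly brings their contributions into a near tie, and sampling the plateau doses does almost nothing to break it.

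### 1.4. Paper Structure

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 defines the policy and its benchmarks. Section 5 states the results, and Section 6 evaluates one instance. Sections 7 and 8 give limitations and conclusions. The proofs are in Appendix A.

## 2. Related Literature

Two streams of work are relevant: (i) variance-based dose finding and (ii) asymptotic analysis of ranking and selection.

In the first stream, Berry et al. (2002) use a posterior variance criterion for dose ranging. Nasrollahzadeh and Khademi (2022) study the dynamic program for homogeneous patients. Delshad and Khademi (2022), the closest work, add covariates and obtain the two-dose results described above. Consistency is known for many look-ahead policies (Frazier et al. 2008, Bect et al. 2019). We are not aware of an earlier bound on the convergence rate of DOL with more than two doses.

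In the second stream, Chen et al. (2000) and Glynn and Juneja (2004) derive efficient static allocations. Russo (2020) studies the posterior convergence exponent for best-arm identification and shows that untuned top-two rules attain at least half of its optimal value. Our performance measure and Proposition 1 adapt that framework to $\mathrm{ED}_L$. Ryzhov (2016) derives sampling ratios for expected improvement methods, and Qin et al. (2017) improve their exponent. Peng et al. (2018) and Li et al. (2022) study myopic rules based on approximations of the selection objective. These papers seek the largest mean, so each error compares two alternatives. Our construction depends on errors that involve three doses at once.

Recent guarantees for other myopic variance criteria include Mussmann (2026), for linear regression, and Takeno (2026), for a regularized Bayesian optimization rule. Neither concerns the variance of a discrete target dose. The proof of our Theorem 2 uses a best-response inequality familiar from game-based pure exploration (Degenne et al. 2019). The proof of Proposition 3 uses a drift argument of Foster–Lyapunov type.

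## 3. Problem Formulation

There are $Z\ge2$ doses with unknown mean responses $\theta=(\theta_1,\dots,\theta_Z)$. A patient given dose $z$ has response $\mathcal N(\theta_z,\sigma_z^2)$, where $\sigma_z>0$ is known. The prior makes the $\theta_z$ independent and normal, with arbitrary means and positive variances. This is the impersonalized model in Section 6 of Delshad and Khademi (2022).

Fix $0<L<1$. The target dose is

$$g(\theta)=\min\{z:\theta_z\ge L\max_k\theta_k\},$$

with $g(\theta)=1$ if all means are negative. Responses are generated by a fixed curve $\theta^*$, and "almost surely" refers to their law. Throughout, $\theta^*$ is regular:

$$\theta_j^*>0\quad\text{and}\quad\theta_j^*\ne L\theta_k^*\qquad\text{for all }j,k.$$

Write $b=g(\theta^*)$.

Let $N_z(n)$ count the patients given dose $z$ among the first $n$, and let $N(n)$ be the vector of counts. Posterior quantities are denoted by $\mathbb P_n$, $\mathbb E_n$, and $\mathrm{Var}_n$. The lower and upper rates of a policy are

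$$\underline R=\liminf_{n\to\infty}-\frac1n\log\mathrm{Var}_n(g),\qquad \overline R=\limsup_{n\to\infty}-\frac1n\log\mathrm{Var}_n(g).$$

Halving the rate asymptotically doubles the number of patients needed to reach a given small posterior variance.

The target can be misidentified in $Z-1$ ways, described by the sets

$$A_j=\{\theta:\theta_j\ge L\theta_k\text{ for all }k\ge b\}\quad(j<b),\qquad A_j=\{\theta:L\theta_j\ge\theta_b\}\quad(j>b).$$

For $w\in(0,\infty)^Z$, define

$$\Gamma_j(w)=\min_{\theta\in A_j}\sum_z\frac{w_z(\theta_z-\theta_z^*)^2}{2\sigma_z^2},\qquad \Gamma(w)=\min_{j\ne b}\Gamma_j(w).\tag{1}$$

These functions are continuous, nondecreasing, and homogeneous of degree one. Let $\Gamma^*$ be the supremum of $\Gamma(w)$ over positive probability vectors $w$.

## 4. The Policy and Its Benchmarks

Let $y_z$ denote a further response at dose $z$. DOL minimizes the expected posterior variance of $g$ after the next response (Delshad and Khademi 2022, equation 7). By the law of total variance, it chooses

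$$z^n\in\arg\max_z G_z(n),\qquad G_z(n)=\mathrm{Var}_n\big(\mathbb E_n[g\mid y_z]\big).\tag{2}$$

We analyze this rule with exact expectations and arbitrary tie-breaking.

The following result identifies the benchmark.

**Proposition 1.** *Every policy satisfies $\overline R\le\Gamma^*$ almost surely. On almost every path with $\liminf_n\min_zN_z(n)/n>0$,*

$$-\log\mathrm{Var}_n(g)=\Gamma(N(n))+o(n).$$

Hence $\Gamma^*$ is the optimal rate. UA selects each dose with probability $1/Z$ and has rate $\Gamma_{\mathrm{UA}}=\Gamma(1/Z,\dots,1/Z)$. Monotonicity and homogeneity give $\Gamma_{\mathrm{UA}}\ge\Gamma^*/Z$.

## 5. Policy Analysis

From now on, $\underline R$ and $\overline R$ refer to DOL. We first show that the policy always learns exponentially fast.

**Proposition 2.** *For every regular curve, DOL satisfies $\liminf_n\min_zN_z(n)/n>0$ and $\underline R>0$ almost surely.*

### 5.1. Curves on Which DOL Is Slow

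Put $\psi(x)=\sqrt{e^{x^2}-1}$. Fix $2\le m\le Z-2$, and call doses $1,\dots,m$ *low*. Suppose that they share a standard deviation $\sigma$, and write $N_{\rm low}=N_1+\dots+N_m$. Consider a regular curve $\theta^\circ$ of the form

$$\theta_j^\circ=Lt-\lambda\sigma\ \ (j\le m),\qquad L\theta_Z^\circ<\theta_k^\circ\le t\ \ (m<k<Z),\qquad \theta_Z^\circ=t+\ell\sigma_Z,\tag{3}$$

where $t,\lambda,\ell>0$. Its target is dose $m+1$.

**Proposition 3.** *Suppose that*

$$m\ell^2\le\lambda^2\qquad\text{and}\qquad m\psi(\ell)>\psi(\lambda),\tag{4}$$

*and let $\gamma=m\sigma\ell/(L\sigma_Z\lambda)$. There are constants $C,\delta_0>0$ with the following property. If $\|\theta^*-\theta^\circ\|_\infty\le\delta\le\delta_0$, then under DOL, almost surely,*

$$\limsup_n\frac{N_{\rm low}(n)}n\le\frac{\gamma}{1+\gamma}+C\delta,\qquad \overline R\le\frac{\ell^2+\gamma\lambda^2/m}{2(1+\gamma)}+C\delta.$$

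The first condition in (4) says that, at comparison level $t$, a low dose supplies at least as much total information as dose $Z$. The second says that DOL prefers dose $Z$ to a low dose when the low doses are tied. At $\delta=0$, the bounds do not involve the variances of the middle doses. Making those doses precise therefore helps other designs without lifting the bound on DOL.

**Theorem 1.** *Let $0<L<1$, $2\le m\le Z-2$, and $\varepsilon>0$. There are sampling variances and a nonempty open set of strictly increasing regular curves on which DOL satisfies, almost surely,*

$$\overline R\le\frac{1+\varepsilon}{m}\,\Gamma^*,\qquad \overline R\le\frac{(1+\varepsilon)Z}{m^2}\,\Gamma_{\mathrm{UA}},\qquad \limsup_n\frac{N_{\rm low}(n)}n\le\varepsilon.$$

*If $m\le Z-3$, these instances can be chosen to satisfy both conditions of Theorem 2 below, with $\rho=1$.*

The choice $m=Z-2$ gives the bounds in the abstract. Because the set of curves is open, it has positive prior probability.

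### 5.2. A Matching Guarantee

The next result limits how much worse such examples can be.

**Theorem 2.** *Let $\theta^*$ be regular, with target $b$.*

*(i) If $b=Z$, or if $\theta_j^*>L\theta_b^*$ for every $j<b$, then almost surely*

$$\underline R\ge\frac{\Gamma^*}{Z-1}.$$

*(ii) If $\theta_k^*\ge\theta_b^*$ for some $k>b$, and $\rho=\max\{1,\sigma_k/\sigma_b\}$, then almost surely*

$$\underline R\ge\frac{\Gamma^*}{5\rho^2(Z-1)}.$$

Every nondecreasing regular curve satisfies (i) or (ii). Define the *worst-case efficiency* on a class of instances as the largest $c$ such that $\underline R\ge c\,\Gamma^*$ almost surely throughout the class.

**Corollary 1.** *Let $Z\ge5$ and $0<L<1$. The worst-case efficiency of DOL lies in $[1/(Z-1),\,1/(Z-3)]$ under condition (i). It lies in $[1/(5(Z-1)),\,1/(Z-3)]$ under condition (ii) with $\rho=1$.*

For two doses, condition (i) always holds.

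**Corollary 2.** *For $Z=2$ and every regular curve, DOL attains $\Gamma^*$ and $N_1(n)/N_2(n)\to\sigma_1/(L\sigma_2)$ almost surely.*

Corollary 3 of Delshad and Khademi (2022) prints $L^2$ in this ratio. The allocation rule in their Proposition 3 asymptotically balances $\sigma_1^2/N_1^2$ against $L^2\sigma_2^2/N_2^2$, which also gives the first power of $L$.

**Remark 1.** The results carry over to personalized trials in which the mean responses of all type-dose pairs are independent under the prior. A response then changes only its own type's posterior, so DOL runs separately within each type. If type $x$ arrives with probability $\mathcal P_x$ and has rate $R_x$, the type-averaged variance has rate $\min_x\mathcal P_xR_x$. The rate comparisons in Theorems 1 and 2 therefore hold whenever every type's curve satisfies their hypotheses.

## 6. Numerical Illustration

The proof of Theorem 1 uses widely separated variances, but DOL falls behind UA well before that limit. Take $Z=10$, $L=0.95$, and the following instance.

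| Dose | 1 to 8 | 9 | 10 |
|---|---|---|---|
| Mean | 94.8 | 100 | 100.13 |
| Standard deviation | 1 | 1 | 5 |

The largest variance is 25 times the smallest. For comparison, this ratio is 25.5 in the warfarin data in Table 1 of Delshad and Khademi (2022).

The instance has the form (3) with $m=8$, $t=100$, $\lambda=0.2$, and $\ell=0.026$. Condition (4) holds because $8\ell^2<0.04$ and $8\psi(\ell)>0.208>\psi(0.2)$. Here $\gamma\approx0.219$. By Proposition 3, DOL eventually gives less than 18% of the patients to the eight low doses, and $\overline R\le7.27\times10^{-4}$.

For UA, the sets $A_1,\dots,A_8$ determine the rate:

$$\Gamma_{\mathrm{UA}}=\frac1{20}\min_x\Big\{(0.2-0.95x)^2+x^2+\frac{(0.13+x)^2}{25}\Big\}\approx1.155\times10^{-3}.$$

Thus UA is asymptotically at least 1.58 times as fast as DOL.

## 7. Practical Challenges and Limitations

Our results describe the posterior variance along a sample path under a fixed curve. They do not bound its average over the prior, which also depends on curves arbitrarily close to a change of target. They also do not say how large a trial must be before the loss appears, so they do not contradict simulations with 100 patients.

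We assume independent priors and exact evaluation of (2). The examples use unequal variances, and we make no claim of a linear loss under a common variance.

Theorem 2 omits one case: the target is a strict interior peak, and condition (i) fails. There, errors above and below the target can offset each other in the posterior mean of $g$. Proposition 2 still gives a positive rate, but we have no uniform efficiency bound. The worst case over all curves could therefore be smaller than $1/(Z-2)$.

## 8. Conclusion

The two-dose optimality of DOL does not extend to a constant-factor guarantee on its convergence rate. For every $L<1$, the policy can lose a factor linear in the number of doses, both against the optimal allocation and against equal randomization. This happens on open sets of increasing curves with unequal variances. Under condition (i) of Theorem 2 and for $Z\ge5$, the worst loss factor lies between $Z-3$ and $Z-1$.

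## Appendix A. Proofs

We use the standardized coordinates $a_z=(\theta_z-\theta_z^*)/\sigma_z$ and regard the sets $A_j$ in either coordinate system. Put

$$f=g-b,\qquad p_n=\mathbb P_n(f\ne0),\qquad E_0=\{\theta:\max_z\theta_z\le0\}.$$

Outside $E_0$, the definition of $g$ gives three facts:

- $g<b$ exactly on $\bigcup_{j<b}A_j$, and $g=j<b$ implies $\theta\in A_j$.
- $g>b$ implies $\theta\in\bigcup_{j>b}A_j$.
- $g\ne b$ in the interior of every $A_j$.

In particular, $\{f\ne0\}$ is contained in the closed set $\mathcal C=E_0\cup\bigcup_jA_j$.

### A.1. The Most Likely Errors

To handle very unequal counts, allow $w\in(0,\infty]^Z$ with at least one finite coordinate. Let $I_w(a)=\frac12\sum_zw_za_z^2$, with $\infty\cdot0=0$, and extend (1) accordingly. Call $j$ *active* if $\Gamma_j(w)=\Gamma(w)$.

**Lemma 1.** *(a) We have $0<\Gamma(w)<\infty$. If $\Gamma_j(w)<\infty$, then $I_w$ has a unique minimizer $a^j=a^j(w)$ on $A_j$. It corresponds to a positive curve, and $(1+\epsilon)a^j$ is interior to $A_j$ for $\epsilon>0$. Its signs are as follows.*

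- *For $j<b$: $a_j^j\ge0$, $a_k^j\le0$ for $k\ge b$, and all other coordinates vanish.*
- *For $j>b$: $a_j^j\ge0$, $a_b^j\le0$, and all other coordinates vanish.*

*(b) The minimizers of $I_w$ on $\mathcal C$ are the points $a^j$ with $j$ active. Near such a point, $(j-b)f\ge0$.*

*(c) On $(0,\infty)^Z$, the map $a^j(w)$ is bounded, continuous, and invariant under scaling of $w$. Moreover, $a_j^j>0$ and $\partial\Gamma_j/\partial w_z=(a_z^j)^2/2$. If $j<b$ is active, then $f=(j-b)\mathbf 1_{A_j}$ near $a^j$.*

**Proof.** (a) Regularity gives $\theta^*\notin\mathcal C$, so $\Gamma(w)>0$. Raising any coordinate $z\ne b$ eventually enters $A_z$. Lowering coordinate $b$ eventually enters $A_Z$ if $b<Z$, and $A_1$ if $b=Z$. Hence $\Gamma(w)<\infty$.

Uniqueness follows from strict convexity on the subspace where $I_w$ is finite. A coordinate violating the stated signs can be replaced by zero, which preserves feasibility and reduces the cost. The minimizing curve $\bar\theta$ therefore satisfies

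$$\bar\theta_k=\min\{\theta_k^*,\bar\theta_j/L\}\quad(j<b\le k),\qquad \bar\theta_b=L\bar\theta_j\quad(j>b),\tag{5}$$

and so it is positive. Along the ray through $a^j$, the slack in each inequality defining $A_j$ is affine and nondecreasing. If it is constant, it is nonzero by regularity. Thus every slack is positive beyond $a^j$.

(b) The minimum of $I_w$ on $E_0$ is attained at $\theta=0$. This point belongs to every $A_j$ and is not a positive curve, so its cost exceeds $\Gamma(w)$. This proves the first claim.

For the second, it suffices to show that no minimizer belongs to both $A_i$ and $A_k$ with $i<b<k$. Such a point would equal both $a^i$ and $a^k$. By the signs in (a), only coordinate $b$ would be displaced. Feasibility and (5) would then give

$$L\theta_k^*=\bar\theta_b=\theta_i^*/L\ge\theta_k^*,$$

contradicting $L<1$.

(c) For $j>b$, the point $a^j$ is a weighted projection onto a half-space. It has $a_j^j>0$ and $\bar\theta_b\in[L\theta_j^*,\theta_b^*]$. For $j<b$,

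$$\Gamma_j(w)=\min_x\Big\{\frac{w_j(Lx-\theta_j^*)_+^2}{2\sigma_j^2}+\sum_{k\ge b}\frac{w_k(\theta_k^*-x)_+^2}{2\sigma_k^2}\Big\}.\tag{6}$$

The minimizing level $t_j=t_j(w)$ lies in $(\theta_j^*/L,\max_k\theta_k^*)$ and solves

$$\frac{Lw_j(Lt_j-\theta_j^*)}{\sigma_j^2}=\sum_{k\ge b}\frac{w_k(\theta_k^*-t_j)_+}{\sigma_k^2}.\tag{7}$$

Thus $a_j^j=(Lt_j-\theta_j^*)/\sigma_j>0$ and $a_k^j=-(\theta_k^*-t_j)_+/\sigma_k$ for $k\ge b$. Boundedness and scale invariance follow. Uniqueness gives continuity, and the envelope theorem gives the derivative.

Finally, let $j<b$ be active. The point $a^j$ belongs to no other $A_i$ with $i<b$, since it would then equal $a^i$, whereas $a_i^j=0<a_i^i$. By the proof of (b), it belongs to no $A_k$ with $k>b$. The last claim follows. ∎

### A.2. The Look-Ahead Gain and Proof of Proposition 1

Under $\mathbb P_n$, the $a_z$ are independent $\mathcal N(\mu_z,s_z^2)$. By the strong law, almost surely, $N_z\to\infty$ implies $\mu_z\to0$ and $N_zs_z^2\to1$. We work on this event.

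Let $\varphi$ be the standard normal density, and let $\pi_z$ be the density of $\mathcal N(\mu_z,1+s_z^2)$. For independent posterior draws $a,a'$, Bayes' formula gives

$$G_z(n)=\mathbb E_n\big[f(a)f(a')\{K_z(a_z,a_z')-1\}\big],\qquad K_z(x,x')=\int\frac{\varphi(y-x)\varphi(y-x')}{\pi_z(y)}\,dy.\tag{8}$$

As $N_z\to\infty$, we have $K_z(x,x')\to e^{xx'}$ locally uniformly. Also, $1/\pi_z(y)\le\sqrt{1+s_z^2}/\varphi(y-\mu_z)$, which gives

$$K_z(x,x')\le\sqrt{1+s_z^2}\,e^{(x-\mu_z)(x'-\mu_z)}\le Ce^{x^2+x'^2}.\tag{9}$$

**Lemma 2.** *Suppose $\nu=\min_zN_z(n)\to\infty$. Every sequence of epochs tending to infinity has a subsequence along which $N(n)/\nu\to w\in[1,\infty]^Z$ and the following hold.*

*(a) $\nu^{-1}\log p_n\to-\Gamma(w)$.*

*(b) There are numbers $q_j$, zero unless $j$ is active, with $(j-b)q_j\ge0$ and $\sum_j|q_j|\ge1$, such that*

$$\frac{G_z(n)}{p_n^2}\to H_z:=\sum_{i,j\text{ active}}q_iq_j\big(e^{a_z^ia_z^j}-1\big)\qquad\text{for every }z.\tag{10}$$

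*For $z\ne b$, every term in this sum is nonnegative.*

*(c) Suppose $w$ is finite and $j<b$. Then*

$$\nu^{-1}\log\mathbb P_n(A_j)\to-\Gamma_j(w),\qquad (b-j)\mathbb P_n(A_j)/p_n\to|q_j|.$$

*For each $\epsilon>0$, the probability $\mathbb P_n(|a-a^j|>\epsilon\mid A_j)$ is exponentially small in $\nu$.*

**Proof.** Choose a subsequence on which $N(n)/\nu$ converges. For $v\in\mathbb R^Z$,

$$\nu^{-1}\log\mathbb E_ne^{\nu\langle v,a\rangle}\to\sum_z\frac{v_z^2}{2w_z}.$$

The limit is finite and differentiable everywhere. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, theorem 2.3.6) therefore gives, for every Borel set $B$,

$$-\inf_{\operatorname{int}B}I_w\le\liminf\nu^{-1}\log\mathbb P_n(B)\le\limsup\nu^{-1}\log\mathbb P_n(B)\le-\inf_{\overline B}I_w.$$

Together with Lemma 1(a) and (b), this proves (a). It also proves the logarithmic limit and the concentration statement in (c).

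Let $O$ be any open neighborhood of the active minimizers. Since $I_w$ has compact level sets, its infimum on $\mathcal C\setminus O$ exceeds $\Gamma(w)$. Hence $\mathbb P_n(f\ne0,\,a\notin O)=o(p_n)$. For a large fixed $M$, Cauchy–Schwarz gives

$$\mathbb E_n[e^{|a|^2};|a|>M]\le(\mathbb E_ne^{2|a|^2})^{1/2}\,\mathbb P_n(|a|>M)^{1/2}=o(p_n).$$

Consequently,

$$\mathbb E_n[e^{|a|^2};f\ne0,\,a\notin O]=o(p_n).\tag{11}$$

Take small disjoint neighborhoods $O_j$ of the distinct active minimizers. If several indices share a minimizer, retain one and set $q_j=0$ for the others. Along a further subsequence, $\mathbb E_n[f;O_j]/p_n$ has a limit $q_j$. Lemma 1(b) gives its sign. Since $|f|\ge1$ whenever $f\ne0$, we obtain $\sum_j|q_j|\ge1$. Equations (8), (9), and (11) now give (10).

If $z<b$, only $a^z$ can have a nonzero coordinate $z$. If $z>b$, then $q_ja_z^j\ge0$ for every active $j$. In either case, all terms in (10) are nonnegative.

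For the remaining claim in (c), if $j$ is inactive, then $\mathbb P_n(A_j)=o(p_n)$. If $j$ is active, use the concentration statement and the last claim of Lemma 1(c). ∎

**Proof of Proposition 1.** Suppose some dose $z$ is sampled finitely often. Its posterior is eventually a fixed normal distribution. The other posteriors converge to fixed normal distributions or to positive constants. Taking $\theta_z$ large shows that $\mathbb P_n(g=z)$ is bounded away from zero. Taking $\theta_z$ negative and another coordinate positive shows the same for $\mathbb P_n(g\ne z)$. The rate is then zero.

Otherwise, $p_n\to0$ and

$$p_n-Z^2p_n^2\le\mathrm{Var}_n(g)\le Z^2p_n.$$

Along a subsequence from Lemma 2, $-n^{-1}\log\mathrm{Var}_n(g)$ tends to $\Gamma(w)/\sum_zw_z$. This limit is zero if some $w_z$ is infinite, and is at most $\Gamma^*$ in every case. If all shares stay bounded away from zero, every such $w$ is finite, and $\Gamma(N(n))/n$ has the same limit. ∎

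### A.3. Proof of Proposition 2

*Step 1: every dose is sampled infinitely often.* Suppose the set $U$ of finitely sampled doses is nonempty. For $z\notin U$, equations (8) and (9) give $G_z(n)\to0$. DOL eventually chooses only such doses, so $G_z(n)\to0$ for $z\in U$ as well.

Fix $z\in U$, and put $h_n(y)=\mathbb E_n[g\mid y_z=y]$. For large $n$, the conditional law of $\theta_z$ given $y_z=y$ is normal, with a fixed variance and a mean that is a fixed increasing affine function of $y$. Since $g$ is bounded, the $h_n$ have a common Lipschitz constant. Their variances under the fixed predictive law of $y_z$ tend to zero. Hence

$$h_n(y)-\mathbb E_ng\to0\qquad\text{for every }y.$$

The other coordinates have tight posteriors, so $h_n(y)\to z$ as $y\to\infty$, uniformly over large $n$. Therefore $\mathbb E_ng\to z$. This holds for every $z\in U$, so $U=\{z\}$.

All other coordinates now concentrate at their true values. Let $b'\ne z$ be the target of the true curve with dose $z$ removed. By regularity,

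$$\lim_{y\to-\infty}\limsup_n|h_n(y)-b'|=0.$$

Thus $\mathbb E_ng\to b'$, a contradiction.

*Step 2: every dose receives a positive share.* In any limit from Lemma 2,

$$\max_zH_z>0.\tag{12}$$

Indeed, if $q_ja_z^j\ne0$ for some active $j$ and some $z\ne b$, then $H_z>0$. Otherwise, every $a^j$ with $q_j\ne0$ is displaced only in coordinate $b$, and downward. These points have equal cost, so they coincide. Only one $q_j$ is then nonzero, and $H_b>0$.

If $w_z=\infty$, all active minimizers have $a_z^j=0$, so $H_z=0$. By (12), DOL cannot choose $z$ along such a subsequence. Hence $N_{z^n}(n)/\nu$ is eventually bounded. Since $\nu$ is nondecreasing, considering the last time each dose was chosen shows that $\max_zN_z(n)/\nu$ is eventually bounded. All shares therefore stay away from zero, and Proposition 1 gives $\underline R>0$. ∎

From now on, every limit $w$ supplied by Lemma 2 under DOL is finite.

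### A.4. Proof of Proposition 3

The next lemma shows that a random walk cannot keep moving only those coordinates that lie well above its minimum. Let $e_j$ denote a unit vector and $\xi$ a standard normal variable.

**Lemma 3.** *Let $m\ge2$, $\eta>0$, and $0<\alpha_0\le\alpha_1$. There is a Lipschitz function $F:\mathbb R^m\to\mathbb R$, bounded below and invariant under common shifts of the coordinates, such that*

$$\mathbb E\,F\big(u+(\alpha\xi-\alpha^2/2)e_j\big)\le F(u)-\alpha^2/2$$

*whenever $\alpha\in[\alpha_0,\alpha_1]$ and $u_j-\min_iu_i\ge\eta$.*

**Proof.** For $h\ge0$, let $Y=h+\alpha\xi-\alpha^2/2$ and $Y^-=\max\{-Y,0\}$. The normal family has a monotone likelihood ratio, so

$$\frac{\mathbb P(Y<0)+m\,\mathbb EY^-}{\mathbb P(0\le Y\le\eta/2)}$$

is nonincreasing in $h$. It is therefore bounded by a constant $M$ over $h\ge0$ and $\alpha\in[\alpha_0,\alpha_1]$.

Let $\chi$ equal one on $[0,\eta/2]$, equal zero on $[\eta,\infty)$, and be linear in between. Define

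$$T(u)=(M+1)^{\sum_i\chi(u_i-\min u)},\qquad F(u)=\sum_i(u_i-\min u)-T(u).$$

This function is Lipschitz, bounded below, and shift invariant.

Take $h=u_j-\min u\ge\eta$. The sum in $F$ changes by $Y-h+mY^-$, whose mean is $-\alpha^2/2+m\,\mathbb EY^-$. If $Y\ge0$, then $T$ does not decrease. If $0\le Y\le\eta/2$, it is multiplied by $M+1$. If $Y<0$, it decreases by at most $T(u)$. Since $T(u)\ge1$, its expected increase is at least

$$T(u)\{M\,\mathbb P(0\le Y\le\eta/2)-\mathbb P(Y<0)\}\ge m\,\mathbb EY^-.$$

Subtracting proves the claim. ∎

We now prove the proposition for $\delta>0$. The case $\delta=0$ follows by letting $\delta\downarrow0$. Fix $\eta>0$ such that

$$e^{-\eta}m\psi(\ell)>\psi(\lambda).\tag{13}$$

Constants $C$, including those in $O(\delta)$, may depend on the base instance and $\eta$. They do not depend on $\delta$ or the sample path. Take $\delta_0$ small enough that $\theta^*$ is regular and $b=m+1$. Indices $i,j$ denote low doses. At epoch $n$, the quantities $a^j$ and $t_j$ are evaluated at $N(n)$.

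*Step 1: the low doses have nearly equal counts.* Consider a limit from Lemma 2 along epochs at which DOL chooses $j$. Then

$$H_j=q_j^2\psi(a_j^j)^2=\max_zH_z>0.$$

Thus $q_j\ne0$ and $j$ is active. Since $H_Z\ge q_j^2\psi(a_Z^j)^2$, we have $a_j^j\ge|a_Z^j|$. Also,

$$\sigma a_j^j+L\sigma_Z|a_Z^j|=L\theta_Z^*-\theta_j^*=\sigma\lambda+L\sigma_Z\ell+O(\delta).$$

As $\lambda\ge\ell$, it follows that $a_j^j\ge\ell-O(\delta)$.

Use $t_j$ as a trial value in (6) for $\Gamma_i$. The inequality $\Gamma_j(w)\le\Gamma_i(w)$ then gives

$$w_j(a_j^j)^2\le w_i(a_j^j+2\delta/\sigma)^2.$$

These conclusions hold in every such limit. Hence, at every sufficiently late epoch at which $j$ is chosen,

$$a_j^j\ge\ell/2\qquad\text{and}\qquad N_j\le(1+C\delta)N_i\quad\text{for all }i.\tag{14}$$

By considering the last time $j$ was chosen and enlarging $C$, the second inequality extends to all sufficiently late epochs.

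The right side of (7) is nonincreasing in the level. Thus $t_i>t_j$ implies $N_i(Lt_i-\theta_i^*)\le N_j(Lt_j-\theta_j^*)$. Combining this with the nearly equal counts and with (6), we obtain, for all large $n$,

$$|t_i-t_j|\le C\delta,\qquad |a_z^i-a_z^j|\le C\delta\ \ (z>m),\qquad |\Gamma_i(N(n))-\Gamma_j(N(n))|\le C\delta n.\tag{15}$$

*Step 2: a near tie blocks the low doses.* If $t_j>t+\delta$, only dose $Z$ contributes to the right side of (7). In that case,

$$\frac{N_j}{N_Z}=\frac{\sigma|a_Z^j|}{L\sigma_Za_j^j}\le\frac\gamma m+O(\delta).$$

By Step 1, there is therefore a constant $C_1$ such that, at all late epochs,

$$N_{\rm low}>(\gamma+C_1\delta)N_Z\quad\Longrightarrow\quad t_j\le t+\delta\text{ for every }j.\tag{16}$$

Call an epoch *crowded* if the left side of (16) holds. At a late crowded epoch, every $j$ satisfies

$$a_j^j\le\lambda+2\delta/\sigma\le2\lambda,\qquad |a_Z^j|\ge\ell-2\delta/\sigma_Z.\tag{17}$$

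Define $u_j(n)=\log\{(b-j)\mathbb P_n(A_j)\}$. We claim that, at all sufficiently late crowded epochs,

$$z^n=j\le m\quad\Longrightarrow\quad u_j(n)-\min_iu_i(n)\ge\eta.\tag{18}$$

Otherwise, apply Lemma 2 along violating epochs with a common $j$. Part (c) gives $|q_i|\ge e^{-\eta}|q_j|>0$ for every $i$. Keeping only the low-dose terms in (10), and using (13) and (17), we find

$$H_Z\ge e^{-2\eta}q_j^2m^2\psi(\ell-2\delta/\sigma_Z)^2>q_j^2\psi(\lambda+2\delta/\sigma)^2\ge H_j$$

when $\delta_0$ is small. This contradicts the choice of $j$.

*Step 3: increments of $u$.* Let $z=z^n$, and let $\xi_n=(y-\theta_z^*)/\sigma_z$, where $y$ is the next response. Under $\theta^*$, the variable $\xi_n$ is standard normal and independent of the history and of $z^n$. Bayes' formula gives

$$u_j(n+1)-u_j(n)=\log\frac{\varphi(\xi_n)}{\pi_z(\xi_n)}+\log\mathbb E_n\big[e^{a_z\xi_n-a_z^2/2}\mid A_j\big],$$

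where the expectation is over $a$ only. The first term is $o(1)(1+\xi_n^2)$.

For the second term, fix $\epsilon\in(0,1)$. On $\{|a-a^j|\le\epsilon\}$, the exponent differs from its value at $a^j$ by at most $C\epsilon(1+|\xi_n|)$. By Lemma 2(c), applied to arbitrary subsequences, the complement has conditional probability exponentially small in $n$. Its contribution is negligible, because the integrand is at most $e^{\xi_n^2/2}$, the points $a^j$ are bounded, and $\xi_n^2=O(\log n)$ almost surely. Hence

$$u_j(n+1)-u_j(n)=a_z^j\xi_n-\tfrac12(a_z^j)^2+o(1)(1+\xi_n^2).\tag{19}$$

*Step 4: counting the low assignments.* Take $F$ from Lemma 3 with $[\alpha_0,\alpha_1]=[\ell/2,2\lambda]$. Let $D_n$ be the change in $F(u(n))$ that (19) would produce without its error term. Set $D_n=0$ until all counts are positive.

We have $|D_n|\le C(1+|\xi_n|)$. Let $\bar D_n$ be its conditional mean under $\theta^*$, given the history and $z^n$. The martingale strong law gives $\sum_{r<n}(D_r-\bar D_r)=o(n)$. The absolute errors in (19) also sum to $o(n)$. Thus, uniformly over $n_1\le n$,

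$$F(u(n))-F(u(n_1))=\sum_{r=n_1}^{n-1}\bar D_r+o(n).\tag{20}$$

Consider a late crowded epoch $r$. If a low dose is chosen, only its own coordinate of $u$ moves. Equations (14), (17), and (18), together with Lemma 3, give $\bar D_r\le-\ell^2/8$. If another dose is chosen, (15) and shift invariance give $\bar D_r\le C\delta$.

Lemma 2(c) gives $u_j(n)=-\Gamma_j(N(n))+o(n)$. By (15), $F(u(n))\le C\delta n$ for large $n$. Since $F$ is bounded below, (20) now shows that any late interval $[n_1,n)$ of crowded epochs contains at most $C\delta n$ low assignments.

Apply this bound starting just after the last uncrowded epoch, or from a fixed late epoch if there is no later uncrowded one. We obtain, for all large $n$,

$$N_{\rm low}(n)\le\gamma N_Z(n)+C\delta n.$$

Since $N_Z\le n-N_{\rm low}$, the first assertion follows.

*Step 5: the rate.* Change $\theta_j^*$ to $L(t+\delta)$ and $\theta_Z^*$ to $t+\delta$, leaving the other coordinates fixed. The resulting curve belongs to $A_j$. Averaging its cost over the $m$ choices of $j$ gives

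$$\frac{\Gamma(N(n))}n\le\frac12\Big(\frac{\lambda^2}{m}\frac{N_{\rm low}}n+\ell^2\frac{N_Z}n\Big)+C\delta\le\frac12\Big(\ell^2+\Big(\frac{\lambda^2}m-\ell^2\Big)\frac{N_{\rm low}}n\Big)+C\delta.$$

The coefficient of $N_{\rm low}/n$ is nonnegative by (4). The first assertion and Proposition 1 complete the proof. ∎

### A.5. Proof of Theorem 1

Choose $\lambda\in(0,1]$ so small that $\psi(\lambda)^2<(1+\varepsilon)\lambda^2$, and put $\ell=\psi(\lambda)/m$. Condition (4) holds because $\psi(\lambda)^2\le2\lambda^2$ and $\psi(\ell)>\ell$. For small $s>0$, define the following instance.

| Dose | Mean $\theta^\circ$ | Standard deviation |
|---|---|---|
| $1,\dots,m$ | $L-\lambda s^2$ | $s^2$ |
| $m+1,\dots,Z-2$, if any | $(1+L)/2$ | $s^3$ |
| $Z-1$ | $1$ | $s^3$ |
| $Z$ | $1+\ell s$ | $s$ |

For small $s$, this curve is regular and nondecreasing, and it has the form (3) with $t=1$. As $s\downarrow0$, we have $\gamma=ms\ell/(L\lambda)\to0$. The rate bound in Proposition 3, without its $C\delta$ term, tends to

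$$\frac{\ell^2}2<\frac{(1+\varepsilon)\lambda^2}{2m^2}.\tag{21}$$

Now fix a positive probability vector $w$. For $j\le m$, the set $A_j$ is contained in $\{\theta_j\ge L\theta_{Z-1}\}$. At the curve $\theta^\circ$, this gives

$$\Gamma_j(w)\ge\frac{\lambda^2s^4}{2(s^4/w_j+L^2s^6/w_{Z-1})}\longrightarrow\frac{w_j\lambda^2}2.$$

For $j>b$, the gap $\theta_b^\circ-L\theta_j^\circ$ stays bounded away from zero while all variances vanish. Hence $\Gamma_j(w)\to\infty$.

The uniform vector therefore has limiting rate at least $\lambda^2/(2Z)$. A vector that puts nearly $1/m$ on each low dose has a limiting rate bounded below by a number arbitrarily close to $\lambda^2/(2m)$. Comparing with (21), we can fix such a vector and a small $s$ so that all three desired inequalities hold strictly at $\theta^\circ$.

For fixed $w$, the rate $\Gamma(w)$ is continuous in the true curve. Proposition 3 with a small $\delta$ then gives the inequalities throughout a neighborhood of $\theta^\circ$. This neighborhood contains a nonempty open set of strictly increasing regular curves.

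If $m\le Z-3$, then $\theta_b^\circ=(1+L)/2$. For small $s$, we have $\theta_j^\circ>L\theta_b^\circ$ for all $j<b$. Moreover, $\theta_{Z-1}^\circ>\theta_b^\circ$ and $\sigma_{Z-1}=\sigma_b$. Both conditions of Theorem 2 therefore hold near $\theta^\circ$, with $\rho=1$. ∎

### A.6. Proofs of Theorem 2 and the Corollaries

Set $(c,\rho)=(1,1)$ in case (i). In case (ii), set $c=5$ and use the stated $\rho$.

*Step 1: each assignment makes progress on the active errors.* Consider a limit from Lemma 2 along epochs at which DOL chooses a fixed dose $z_0$. Then $H:=\max_zH_z=H_{z_0}$. All sums over $j$ in this step run over active indices. We claim that

$$\frac12\sum_j(a_{z_0}^j)^2\ge\frac{\Gamma^*}{c\rho^2}.\tag{22}$$

Define the square-summable sequence $\kappa(x)=(x^r/\sqrt{r!})_{r\ge1}$. Then

$$\langle\kappa(x),\kappa(y)\rangle=e^{xy}-1,\qquad H_z=\Big\|\sum_jq_j\kappa(a_z^j)\Big\|^2.$$

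Put $B_z=\sum_jq_j^2\psi(a_z^j/\rho)^2$. We first show that $B_z\le cH$ for every $z$.

For $z\ne b$, the terms in (10) are nonnegative, so $B_z\le H_z$. In case (i), the same holds for $z=b$. Indeed, either all $q_j$ have one sign, or (5) gives $a_b^j=0$ for every $j<b$.

In case (ii), let

$$X=\sum_{j<b}q_j\kappa(a_b^j/\rho),\qquad Y=\sum_{j>b}q_j\kappa(a_b^j/\rho).$$

Dividing the arguments by $\rho$ multiplies coordinate $r$ by $\rho^{-r}$. Thus $\|X+Y\|^2\le H_b\le H$. For $j<b$, the hypothesis on dose $k$ gives

$$\frac{|a_b^j|}\rho=\frac{(\theta_b^*-t_j)_+}{\rho\sigma_b}\le\frac{(\theta_k^*-t_j)_+}{\sigma_k}=|a_k^j|.$$

A termwise comparison in (10) yields $\|X\|^2\le H_k\le H$. Consequently, $\|Y\|\le2\sqrt H$. Cross terms within $\|X\|^2$ and within $\|Y\|^2$ are nonnegative, so

$$B_b\le\|X\|^2+\|Y\|^2\le5H.$$

Now let $v$ be any positive probability vector, and put $Q=\sum_jq_j^2>0$. Since $a^j\in A_j$, we have $\sum_zv_z(a_z^j)^2\ge2\Gamma(v)$. Jensen's inequality gives

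$$cH\ge\sum_zv_zB_z\ge Q\big(e^{2\Gamma(v)/\rho^2}-1\big).$$

Take the supremum over $v$ and use $(e^x-1)/c\ge e^{x/c}-1$. This yields

$$H\ge Q\big(e^{2\Gamma^*/(c\rho^2)}-1\big).$$

On the other hand, Cauchy–Schwarz gives

$$H=H_{z_0}\le Q\sum_j\big(e^{(a_{z_0}^j)^2}-1\big)\le Q\Big(e^{\sum_j(a_{z_0}^j)^2}-1\Big).$$

The last two displays prove (22).

*Step 2: summing the progress.* Fix $\epsilon>0$, and let

$$S_n=\{j:\Gamma_j(N(n))\le(1+\epsilon)\Gamma(N(n))\}.$$

Along a subsequence from Step 1, every active index eventually belongs to $S_n$. By Lemma 1(c), its increment $\Gamma_j(N(n+1))-\Gamma_j(N(n))$ tends to $(a_{z_0}^j)^2/2$. All increments are nonnegative. Since (22) holds in every such limit, for all large $n$,

$$\sum_{j\in S_n}\big[\Gamma_j(N(n+1))-\Gamma_j(N(n))\big]\ge\frac{\Gamma^*}{c\rho^2}-\epsilon.\tag{23}$$

Sum (23) over the late epochs before $n$. For a given $j$, let $r$ be the last such epoch with $j\in S_r$. The function $\Gamma_j$ is nondecreasing and has bounded increments. Its total contribution is therefore at most

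$$\Gamma_j(N(r+1))\le(1+\epsilon)\Gamma(N(n))+C.$$

There are $Z-1$ indices, so

$$(Z-1)(1+\epsilon)\Gamma(N(n))\ge n\Big(\frac{\Gamma^*}{c\rho^2}-\epsilon\Big)-O(1).$$

Propositions 1 and 2, followed by $\epsilon\downarrow0$, prove Theorem 2. ∎

Corollary 1 follows from Theorem 2 and from Theorem 1 with $m=Z-3$.

For Corollary 2, Theorem 2(i) and Proposition 1 give $\Gamma(N(n)/n)\to\Gamma^*$. With two doses,

$$\Gamma(w)=\frac{(\theta_1^*-L\theta_2^*)^2}{2(\sigma_1^2/w_1+L^2\sigma_2^2/w_2)}.$$

This function vanishes at the boundary of the simplex and has a unique maximizer, at which $w_1/w_2=\sigma_1/(L\sigma_2)$. ∎

## References

Bect J, Bachoc F, Ginsbourger D (2019) A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25(4A):2883–2919.

Berry DA, Mueller P, Grieve AP, Smith M, Parke T, Blazek R, Mitchard N, Krams M (2002) Adaptive Bayesian designs for dose-ranging drug trials. *Case Studies in Bayesian Statistics*, Lecture Notes in Statistics, vol. 162 (Springer, New York), 99–181.

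Chen CH, Lin J, Yücesan E, Chick SE (2000) Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynam. Systems* 10(3):251–270.

Degenne R, Koolen WM, Ménard P (2019) Non-asymptotic pure exploration by solving games. *Adv. Neural Inform. Processing Systems* 32.

Delshad S, Khademi A (2022) Adaptive design of personalized dose-finding clinical trials. *Service Sci.* 14(4):273–291.

Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York).

Frazier PI, Powell WB, Dayanik S (2008) A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.* 47(5):2410–2439.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. 2004 Winter Simulation Conf.*, 577–585.

Li Y, Gao S, Shi Z (2022) Asymptotic optimality of myopic ranking and selection procedures. arXiv:2211.14723.

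Mussmann S (2026) The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

Nasrollahzadeh AA, Khademi A (2022) Dynamic programming for response-adaptive dose-finding clinical trials. *INFORMS J. Comput.* 34(2):1176–1190.

Peng Y, Chong EKP, Chen CH, Fu MC (2018) Ranking and selection as stochastic control. *IEEE Trans. Automatic Control* 63(8):2359–2373.

Qin C, Klabjan D, Russo D (2017) Improving the expected improvement algorithm. *Adv. Neural Inform. Processing Systems* 30.

Russo D (2020) Simple Bayesian algorithms for best-arm identification. *Oper. Res.* 68(6):1625–1647.

Ryzhov IO (2016) On the convergence rates of expected improvement methods. *Oper. Res.* 64(6):1515–1528.

Takeno S (2026) Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956.
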